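# Near-Tight Bounds on Learnware Specification Risk without Projection Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware pairs a trained model with a public specification, usually a reduced kernel mean embedding (RKME) that summarizes $n$ records by $m$ atoms. How much does the specification help an adversary who already has the model? Lei, Tan and Zhou (2026) bound this risk under three conditions: the reduced-set solution is stable, the conditional datasets can be coupled by replacing one record, and the attack is a Lipschitz function of an RKHS statistic of norm at most $\Lambda$. We remove the first condition, replace the second by an average *replacement cost* $\ell$ that is defined for every model, and remove the third for specifications stored at finite precision. For membership and attribute inference, any bounded kernel, and any generator as accurate as random subsampling, the risk is $\widetilde O(\Lambda\sqrt{\ell/(mn)})$. Against arbitrary adversaries, a $B$-bit specification has risk $O(\sqrt{\ell B/n})$. For Gaussian RKME in fixed dimension, attacks on the global minimizer show that the worst-case risk is $\min\{\Lambda,m\}\sqrt{\ell/(mn)}$, up to one logarithmic factor.

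## 1. Introduction

Reusing trained models requires a way to find a suitable model without seeing anyone's raw data. The learnware paradigm (Zhou, 2016) attaches a public specification to each model for this purpose. The standard choice is RKME (Wu et al., 2023), a small weighted point set that approximates the training distribution in a reproducing kernel Hilbert space (RKHS).

The specification is computed from private data and is published next to a model that may already leak. Lei et al. (2026) therefore measure its risk by the increase in an adversary's success probability over the model-only baseline. Their main result (Theorems 4.6 and 5.5) states that, up to attack-dependent constants,

$$
\Delta^{\mathcal H,\Lambda}\le \frac{\Lambda\kappa\,C_{\rm stab}(m)}{n}+o(n^{-1}). \tag{1}
$$

Here $\kappa^2$ bounds the kernel, and $C_{\rm stab}(m)$ is a condition number of the reduced-set problem. Under a further polynomial nondegeneracy assumption, Eq. (1) gives at best $O(n^{-1/2})$ for Gaussian RKME at the recommended size $m=\lfloor\sqrt n\rfloor$.

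The conditions behind Eq. (1) are restrictive. We show that $C_{\rm stab}(m)$ grows faster than every polynomial for the Gaussian kernel on a fixed bounded domain. The one-record coupling fails even for a nearest-centroid classifier. An adversary who reads the atoms is also free to use a non-Lipschitz rule. This paper addresses all three points, and its contributions are as follows.

- **A bound for every model and every adversary.** We introduce the replacement cost $\ell$, which is at most one under the earlier coupling assumption. Any release $V$ has incremental risk at most $2\sqrt{\ell\,I(D;V\mid f)/n}$ in membership and attribute games. We bound $\ell$ for count-based models, support vector machines and nearest-centroid classifiers.
- **RKME bounds without stability.** We obtain a finite-sample, dimension-free bound of order $\Lambda\kappa\sqrt{\ell/(mn)}$, up to a logarithm. The generator may be degenerate, discontinuous or stopped early.
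- **Matching attacks.** We prove lower bounds for globally optimal Gaussian RKME that match jointly in $n,m,\Lambda$ and $\ell$, up to a logarithm.

The table compares the guarantees at $m=\lfloor\sqrt n\rfloor$, under the earlier coupling assumption and with $\Lambda$ and the dimension fixed.

| Setting | Lei et al. (2026) | This paper | Lower bound |
|---|---|---|---|
| RKHS-compatible attacks | at best $O(n^{-1/2})$, for nondegenerate Gaussian RKME | $O(n^{-3/4}\log n)$, for any bounded kernel | $\Omega(n^{-3/4})$ |
| The same attacks, optimal Gaussian RKME on a fixed ball | vacuous for large $n$ | $(1+o(1))\Lambda/n$ | not studied |
| Arbitrary attacks, $O(\log n)$ bits per parameter | no rate | $O(n^{-1/4}\sqrt{\log n})$ | $\Omega(n^{-1/4})$ |

Related work is discussed in Appendix A, and the proofs are in Appendices B–D.

## 2. Preliminaries and Specification Risk

This section recalls the framework of Lei et al. (2026). All spaces are standard Borel, and $\log$ is the natural logarithm.

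### 2.1. Learnware and RKME Generators

A developer holds $D=(S_1,\dots,S_n)\sim P^n$, with $S_i=(X_i,Y_i)$, and trains a possibly randomized model $f$. Let $k$ be a kernel with $k(x,x)\le\kappa^2$, separable RKHS $\mathcal H$ and feature map $\varphi(x)=k(x,\cdot)$. The Gaussian kernel means $k(x,z)=e^{-\|x-z\|^2/2}$ on $\mathbb R^d$. Other bandwidths follow by rescaling.

Write $\widehat\mu_D=n^{-1}\sum_i\varphi(X_i)$. For $1\le m\le n$, a generator maps $D$, possibly with randomness, to a reduced set $R=\{(\beta_j,z_j)\}_{j\le m}$ with mean element $U=\sum_j\beta_j\varphi(z_j)$. Its objective is to minimize $\|U-\widehat\mu_D\|$. The feasible set always includes all probability weightings of $m$ training points. Define the error $\eta$ and the spread $r$ by

$$
\eta^2=\mathbb E\|U-\widehat\mu_D\|^2,\qquad r^2=\mathbb E\|U-\mathbb EU\|^2,
$$

and assume that they are finite. Since $\mathbb E\|\widehat\mu_D-\mathbb E\widehat\mu_D\|^2\le\kappa^2/n$, we have

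$$
r\le\eta+\kappa/\sqrt n. \tag{2}
$$

We call a generator *competitive* if $\eta\le\kappa/\sqrt m$. Drawing $m$ training points with replacement and weighting them equally is competitive, by the same variance calculation (Maurey's argument). Hence so is every global minimizer, and every descent method started from such a subsample.

### 2.2. Games, Risk and Conditional Influence

A game draws a target $T$ with $K\ge2$ possible values, together with side information $\nu$, from a kernel $\mathsf C(\cdot\mid D)$. A *release* $V$ is any randomized function of $(D,f)$. Given $D$, the challenge $(T,\nu)$ is independent of $(f,V)$.

**Definition 2.1** (Record game). A game is a *record game* if $\mathsf C(\cdot\mid D)=n^{-1}\sum_i\mathsf c(\cdot\mid S_i)$ for some kernel $\mathsf c$.

Membership inference is a record game. A fair bit $T$ decides whether $\nu$ is a random training record or a fresh sample. Attribute inference, where $T=a(S)$ and $\nu=b(S)$ for a random training record $S$, is another. These are the two challenge kernels instantiated by Lei et al. (2026).

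Let $O_0=(f,\nu)$ and $\pi_t=\Pr(T=t\mid O_0)$, and let $t_0=t_0(O_0)$ maximize $\pi_t$. We write $\mathcal L_t$ and $\mathbb E_t$ for laws and expectations given $(O_0,T=t)$, and omit terms with $\pi_t=0$. The risk $\Delta(V)$ is the optimal probability of guessing $T$ from $(O_0,V)$, minus the baseline $\mathbb E\pi_{t_0}$. The conditional influence is

$$
\mathrm{CInf}(V)=\mathbb E\sum_{t\ne t_0}\pi_t\,\mathrm{TV}\big(\mathcal L_t(V),\mathcal L_{t_0}(V)\big).
$$

For $\Lambda>0$, let $\mathcal G_\Lambda$ consist of the tests $g(u)=\psi(\langle h,u\rangle)$ with $\|h\|\le\Lambda$ and $\psi:\mathbb R\to[-1,1]$ 1-Lipschitz. Put $\mathrm{TV}_{\mathcal H,\Lambda}(Q,Q')=\frac12\sup_{g\in\mathcal G_\Lambda}|Qg-Q'g|$. Using this distance in place of $\mathrm{TV}$ defines $\mathrm{CInf}^{\mathcal H,\Lambda}(U)$.

An *RKHS-compatible* adversary outputs each $t\ne t_0$ with probability $(1+g_{O_0,t}(U))/2$, where $g_{O_0,t}\in\mathcal G_\Lambda$. Its optimal improvement over the baseline is $\Delta^{\mathcal H,\Lambda}(U)$. A rule that outputs $t$ with probability $A_t$ improves on the baseline by

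$$
\mathbb E\sum_{t\ne t_0}(\pi_t\mathbb E_tA_t-\pi_{t_0}\mathbb E_{t_0}A_t)\le\mathbb E\sum_{t\ne t_0}\pi_t(\mathbb E_tA_t-\mathbb E_{t_0}A_t).
$$

This gives the two certificates of Lei et al. (2026):

$$
\Delta\le\mathrm{CInf},\qquad \Delta^{\mathcal H,\Lambda}\le\mathrm{CInf}^{\mathcal H,\Lambda}. \tag{3}
$$

Our upper bounds for RKHS-compatible attacks apply to the certificate itself, so they do not depend on how the attack class is formalized.

## 3. Information-Theoretic Specification Risk

For independent records, a short release cannot say much about a typical record. Conditioning on the model destroys independence, and a single bit can then unlock the whole dataset. We now quantify this effect.

### 3.1. Replacement Cost and the Information Certificate

Let $\mathsf d(D,D')$ be the least number of record replacements that turn $D$ into $D'$, ignoring order. For two laws on datasets, let $W$ be the infimum of $\mathbb E\,\mathsf d(D,D')$ over their couplings.

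**Definition 3.1** (Replacement cost). The replacement cost of a model in a game is

$$
\ell=\mathbb E\sum_{t\ne t_0}\pi_t\,W\big(\mathcal L_t(D),\mathcal L_{t_0}(D)\big)\in[0,n].
$$

This quantity does not involve the specification. The coupling assumption behind Eq. (1) requires $\mathsf d\le1$ almost surely for every relevant pair of targets, so it implies $\ell\le1$.

**Theorem 3.2** (Information certificate). *For every record game, every model and every release with $\iota=I(D;V\mid f)<\infty$,*

$$
\Delta(V)\le2\sqrt{\frac{\ell\,\iota}{n}},\qquad \mathrm{CInf}(V)\le\sqrt{\frac{2K\ell\,\iota}{n}}.
$$

The release need not be stable. The proof constructs a stable substitute that serves the attack almost as well, and applies the coupling to the substitute. The model's own information $I(D;f)$ does not appear and may be infinite.

### 3.2. Models with Small Replacement Cost

We say that a model has a *product posterior* if, given $f$, the dataset is distributed up to order as $n$ independent records. The records need not have the same law.

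**Proposition 3.3** (Concrete models). *The following hold in every record game.*

*(a) A model with a product posterior has $\ell\le K-1$. This includes the constant model and the table of counts over a fixed finite partition. It also includes a soft-margin kernel SVM without offset, published with the indexed list of its records of margin at most one.*

*(b) Suppose there are finitely many classes, each with a nondegenerate Gaussian feature distribution on $\mathbb R^d$. The nearest-centroid model, consisting of the class counts and exact class means, has*

$$
\ell\le(K-1)\big(2+\sqrt{2d}+4\log n\big).
$$

The SVM may publish a constant fraction of the training set, so a small replacement cost is compatible with heavy leakage by the model. In part (b), two datasets with the same model cannot differ in exactly one record. A one-record coupling therefore exists only when the two conditional laws coincide.

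## 4. RKME Influence via Gaussian Smoothing

An exact RKME can carry infinite mutual information, so Theorem 3.2 does not apply to it directly. We apply the theorem to noisy copies of $U$ at several scales. The noise is used only in the analysis.

### 4.1. A Multiscale Bridge and the Main Bound

**Lemma 4.1** (Multiscale bridge). *Let $Q,Q'$ be laws on a finite-dimensional subspace of $\mathcal H$. Let $N_j$ be the centered isotropic Gaussian law on that subspace with coordinate standard deviation $\sigma_j=2^{-j}/\Lambda$. For every integer $J\ge0$,*

$$
\mathrm{TV}_{\mathcal H,\Lambda}(Q,Q')\le2^{-J}+\sqrt2\sum_{j=0}^J2^{-j}\,\mathrm{TV}(Q*N_j,Q'*N_j).
$$

Define the increasing function $\Psi(x)=x\,(3+\max\{0,\log_2(1/x)\})$, with $\Psi(0)=0$.

**Theorem 4.2** (RKME risk without stability). *The following hold for every bounded kernel and every generator.*

*(a) For every record game and every model,*

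$$
\mathrm{CInf}^{\mathcal H,\Lambda}(U)\le\Psi\Big(\Lambda r\sqrt{2K\ell/n}\Big).
$$

*(b) For every record game and every model with a product posterior,*

$$
\mathrm{CInf}^{\mathcal H,\Lambda}(U)\le(K-1)\Lambda r/\sqrt n.
$$

*(c) For every finite-target game and every model,*

$$
\mathrm{CInf}^{\mathcal H,\Lambda}(U)\le\Lambda\kappa\ell/n+(K-1)\Lambda\eta/2.
$$

By Eq. (2), the accuracy of the generator now does the work that its conditioning did in Eq. (1).

**Corollary 4.3** (Explicit rates).

*(a) For a competitive generator, any record game and any model,*

$$
\Delta^{\mathcal H,\Lambda}(U)\le\Psi\Big(2\Lambda\kappa\sqrt{\frac{2K\ell}{mn}}\Big). \tag{4}
$$

*With a product posterior, the bound is $2(K-1)\Lambda\kappa/\sqrt{mn}$.*

*(b) Consider the Gaussian kernel, with data and atoms in the centered ball of radius $\rho$. Let $q\ge0$ be an integer with $m>\binom{q+d}{d}$, and put $\epsilon_q^2=\rho^{2q+2}/(q+1)!$. In every finite-target game, a global minimizer satisfies*

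$$
\Delta^{\mathcal H,\Lambda}(U)\le\Lambda\ell/n+(K-1)\Lambda\epsilon_q.
$$

*In contrast, $C_{\rm stab}(m)\ge1/(m\epsilon_q^2)$ whenever it is defined.*

For fixed $d$ and $\rho$, we may take $q=\lceil m^{1/d}\rceil-2$. Then $\epsilon_q=o(1/n)$ as soon as $m\ge(\log n)^d$. Under the earlier coupling assumption, Eq. (1) thus holds with $C_{\rm stab}(m)$ replaced by $1$. The actual $C_{\rm stab}(m)$ is superpolynomial in $m$, so polynomial nondegeneracy cannot hold with fixed constants on such a domain.

### 4.2. Finite Precision and Arbitrary Adversaries

**Theorem 4.4** (Arbitrary adversaries). *Consider any record game and any model.*

*(a) Every specification stored in $B$ bits has $\Delta\le2\sqrt{\ell B\log2/n}$.*

*(b) Consider any Gaussian generator with $|\beta_j|,\|z_j\|\le\rho$, where $\rho\ge1$. For $0<\epsilon\le1$, put $b_\epsilon=\log(5m\rho^2\sqrt d/\epsilon)$. Truncating the parameters gives a specification $\bar R$ whose mean element is within $\epsilon$ of $U$, and*

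$$
\Delta(\bar R)\le2\sqrt{\frac{\ell m(d+1)b_\epsilon}{n}}.
$$

*The untruncated specification satisfies*

$$
\mathrm{CInf}^{\mathcal H,\Lambda}(U)\le\sqrt{\frac{2K\ell m(d+1)b_\epsilon}{n}}+\frac{K\Lambda\epsilon}{2}. \tag{5}
$$

With $\epsilon=1/n$, truncation is negligible next to the $n^{-1/2}$ sampling error that already limits learnware identification. With $\epsilon=1/(n(1+\Lambda))$, Eq. (5) depends only logarithmically on $\Lambda$.

## 5. Matching Attacks and Trade-Off

We next show that these rates are attained even when the reduced-set problem is solved exactly.

**Theorem 5.1** (Lower bounds). *Let $1\le m\le n$, $d\ge1$ and $\lambda=\min\{\Lambda,m\}$. There are a closed ball $\mathcal X\subset\mathbb R^d$ of radius $O(m\sqrt{\log 2n})$ and a distribution $P$ with the following properties. Let the generator return any global minimizer of the Gaussian objective over $z_j\in\mathcal X$ and $|\beta_j|\le1$.*

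*(a) For membership inference with the constant model,*

$$
\Delta^{\mathcal H,\Lambda}(U)\ge\frac{\lambda}{112\sqrt{mn}}.
$$

*(b) For each $\ell_0\in[1,n/m]$, there are a binary attribute game and a model with $\ell\le\ell_0$ such that*

$$
\Delta^{\mathcal H,\Lambda}(U)\ge c\,\lambda\sqrt{\frac{\ell_0}{mn}},
$$

*where $c>0$ is an absolute constant.*

*Both bounds persist if the generator moves $U$ by at most $1/(80n)$ before publication.*

**Corollary 5.2** (Worst-case risk). *Fix $d$. Let $1\le\Lambda\le n^{O(1)}$ and $1\le\ell_0\le n/m$, and let $\rho=n^{O(1)}$ be at least the radius in Theorem 5.1. Take the supremum over distributions, binary record games, models with $\ell\le\ell_0$, and competitive Gaussian generators with parameters bounded by $\rho$. Then*

$$
c\,\min\{\Lambda,m\}\sqrt{\frac{\ell_0}{mn}}\ \le\ \sup\Delta^{\mathcal H,\Lambda}(U)\ \le\ O(\log 2n)\,\min\{\Lambda,m\}\sqrt{\frac{\ell_0}{mn}}.
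$$

*For models with product posteriors and $\Lambda\le m$, the supremum lies between $\Lambda/(112\sqrt{mn})$ and $2\Lambda/\sqrt{mn}$.*

Taking $\Lambda=m$ in Theorem 5.1 also shows that the bound on $\Delta(\bar R)$ is tight in fixed dimension, up to the factor $\sqrt{b_\epsilon}$, when $\epsilon\le1/(80n)$. The next result shows that finite precision cannot be dropped from that bound.

**Proposition 5.3** (Exact release). *For every $n\ge2$, there is a distribution on $[-1/4,1/4]$ for which the exact optimal one-atom Gaussian RKME has membership risk $\Delta(R)\ge\frac12-\frac1{2n}$ with the constant model.*

**Choosing the specification size.** For attacks with a fixed budget $\Lambda$, the worst-case rate peaks near $m=\Lambda$ and then decreases. Beyond that point, more atoms improve both the identification guarantee and the privacy guarantee. A trade-off does arise for arbitrary adversaries, whose worst-case risk grows like $\sqrt{\ell m/n}$. In fixed dimension, the size at which this risk stops vanishing is $m\approx n/\ell$, up to a logarithm.

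## 6. Discussions

The square-root bounds use the fact that the challenge concerns a random record. They are averages over records, and they do not cover an adversary who is given all other records as side information. For such games we offer only Theorem 4.2(c).

Stability can still be used when it is available. Suppose a deterministic generator moves by at most $2\kappa C/n$ under every record replacement. The Efron–Stein inequality gives $r\le\sqrt2\,\kappa C/\sqrt n$. For record games with fixed $K$ and $\ell\le1$, Theorem 4.2(a) then recovers the rate $\Lambda\kappa C/n$ of Eq. (1), up to a logarithm.

We have not determined whether the logarithm in $\Psi$ is necessary, or whether the dependence on $d$ in Eq. (5) is sharp. Bounding $\ell$ for neural networks also remains open. Theorem 5.1(b) shows that some dependence on the model is unavoidable.

## 7. Concluding Remarks

The incremental risk of an RKME specification can be controlled without any regularity of the reduced-set problem. The model enters through its replacement cost, and the specification enters through its accuracy or its length. For Gaussian RKME in fixed dimension, the resulting bounds determine the worst-case risk up to a logarithm.

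# A. Related Work

## A.1. Learnware

Lei et al. (2024) study the privacy of an RKME released on its own. The closest work is Lei et al. (2026), from which we take the games, the incremental risk, the conditional influence and the test class $\mathcal G_\Lambda$. The idea of coupling the conditional datasets in this setting is also theirs. Their Corollary 3.5 bounds the risk by $\sqrt{I(T;R\mid O_0)/2}$, but they derive no rate in $n$ from it.

## A.2. Privacy

Del Grosso et al. (2023) and Aubinais et al. (2023) bound inference from a single release by mutual information and related divergences. For a constant model, the rate in Theorem 3.2 follows from the generalization bounds of Russo & Zou (2016) and Xu & Raginsky (2017). Our contribution is the bound conditional on an arbitrary model.

Transport distances between conditional laws are used to calibrate added noise in Pufferfish privacy (Song et al., 2017; Pierquin et al., 2023), whose composition is studied by Bai et al. (2026). Kontorovich et al. (2022) treat dependent samples, either through differential privacy and a Gibbs-dependence coefficient, or through compression for queries that concentrate. Theorem 3.2 needs no added noise and uses only an average coupling cost.

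## A.3. Theoretical Tools

Using the exponential mechanism (McSherry & Talwar, 2007) as a proof device is due to Bassily et al. (2016) and Steinke & Ullman (2017). The replacement cost is an averaged relative of coupling independence (Chen & Zhang, 2023). Lemma 4.1 follows the idea of chaining mutual information (Asadi et al., 2018; Zhou et al., 2022). The reflection coupling in Appendix B.3 is standard (see Bou-Rabee et al., 2020). Our membership attack is a correlation attack on a top-$m$ selection, in the spirit of Dwork et al. (2015) and Bafna & Ullman (2017).

# B. Proofs for Section 3

Since $\pi_t\le\pi_{t_0}$ and $K\ge2$, any nonnegative numbers $w_t$ satisfy

$$
\sum_{t\ne t_0}\pi_t(w_t+w_{t_0})\le(K-1)\sum_t\pi_tw_t. \tag{6}
$$

## B.1. A stable substitute

**Lemma B.1.** *Consider a record game. Let $\xi_v(o,t)$ be a measurable score with values in an interval of length $a$. For every release $V$ and every $\gamma>0$, there is a release $V'$ such that*

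$$
\mathbb E\,\xi_V(O_0,T)\le\mathbb E\,\xi_{V'}(O_0,T)+\frac{I(D;V\mid f)}{\gamma},\qquad \mathrm{CInf}(V')\le\frac{\gamma a\ell}{2n}.
$$

*Proof.* Put $F_v(f,D)=\int\xi_v((f,\nu),t)\,\mathsf C(dt,d\nu\mid D)$. By conditional independence, $\mathbb E\xi_V=\mathbb EF_V$ for every release. By Definition 2.1,

$$
|F_v(f,D)-F_v(f,D')|\le a\,\mathsf d(D,D')/n.
$$

Let $Q_f=\mathcal L(V\mid f)$. Given $(f,D)$, draw $V'$ independently of the challenge from

$$
G_{f,D}(dv)\propto e^{\gamma F_v(f,D)}Q_f(dv).
$$

The Gibbs variational principle gives

$$
\gamma\,\mathbb E[F_V\mid f,D]-\mathrm{KL}\big(\mathcal L(V\mid f,D)\,\|\,Q_f\big)\le\log\int e^{\gamma F_v}dQ_f=\gamma\int F_v\,dG_{f,D}-\mathrm{KL}(G_{f,D}\|Q_f).
$$

Dropping the last divergence and taking expectations proves the first claim.

For the second, write $G_{f,D'}\propto e^wG_{f,D}$, where $\|w\|_\infty\le\gamma a\,\mathsf d(D,D')/n$. Let $G_s\propto e^{sw}G_{f,D}$ for $s\in[0,1]$. For every event $E$,

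$$
\Big|\frac{d}{ds}G_s(E)\Big|=|\mathrm{Cov}_{G_s}(\mathbf 1_E,w)|\le\frac{\|w\|_\infty}{2}.
$$

Hence $\mathrm{TV}(G_{f,D},G_{f,D'})\le\gamma a\,\mathsf d(D,D')/(2n)$. The law $\mathcal L_t(V')$ is the mixture of $G_{f,D}$ over $D\sim\mathcal L_t(D)$. Averaging over couplings and taking the infimum gives

$$
\mathrm{TV}\big(\mathcal L_t(V'),\mathcal L_{t_0}(V')\big)\le\frac{\gamma a}{2n}\,W\big(\mathcal L_t(D),\mathcal L_{t_0}(D)\big).
$$

Multiply by $\pi_t$, sum over $t\ne t_0$, and take expectations. ∎

## B.2. Proof of Theorem 3.2

Let $A(o,v)$ be a Bayes rule for the observation $(O_0,V)$. Take

$$
\xi_v(o,s)=\mathbf 1\{A(o,v)=s\}-\mathbf 1\{t_0(o)=s\}\in[-1,1].
$$

Then $\mathbb E\xi_V=\Delta(V)$, and $\mathbb E\xi_{V'}\le\Delta(V')\le\mathrm{CInf}(V')$ by Eq. (3). Lemma B.1 with $a=2$ yields $\Delta(V)\le\iota/\gamma+\gamma\ell/n$. Taking the infimum over $\gamma$ proves the first bound.

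For the second, let $b_t(o,v)$ be the indicator of

$$
\Pr(T=t\mid o,v)/\pi_t>\Pr(T=t_0\mid o,v)/\pi_{t_0},
$$

with $b_t=0$ if $\pi_t=0$. By Bayes' rule, this test attains $\mathrm{TV}(\mathcal L_t(V),\mathcal L_{t_0}(V))$. Take

$$
\xi_v(o,s)=\sum_{t\ne t_0}b_t(o,v)\Big(\mathbf 1\{s=t\}-\frac{\pi_t}{\pi_{t_0}}\mathbf 1\{s=t_0\}\Big)\in[-(K-1),1].
$$

For any release, the mean score is $\mathbb E\sum_{t\ne t_0}\pi_t(\mathbb E_tb_t-\mathbb E_{t_0}b_t)$. This equals $\mathrm{CInf}(V)$ for $V$, and it is at most $\mathrm{CInf}(V')$ for $V'$. Lemma B.1 with $a=K$ gives $\mathrm{CInf}(V)\le\iota/\gamma+\gamma K\ell/(2n)$. Again take the infimum over $\gamma$. ∎

## B.3. Proof of Proposition 3.3

Let $S^\circ$ be the uniformly chosen record that generates the challenge. Given $(f,S^\circ)$, the challenge is independent of $D$. Thus $\mathcal L_t(D)$ is a mixture of the laws $\mathcal L(D\mid f,S^\circ)$. Apply the triangle inequality and Eq. (6) with $w_t=W(\mathcal L_t(D),\mathcal L(D\mid f))$. Convexity of $W$ then gives

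$$
\ell\le(K-1)\,\mathbb E\,W\big(\mathcal L(D\mid f,S^\circ),\mathcal L(D\mid f)\big). \tag{7}
$$

**Part (a).** Condition on $f$, represent $D$ by independent records, and resample the chosen record from its own law. The new dataset has law $\mathcal L(D\mid f)$ up to order and is independent of $S^\circ$. Hence the distance in Eq. (7) is at most one.

Given the counts over a partition, the records are, up to order, independent draws from $P$ conditioned on their cells.

The SVM weight is the unique minimizer of $\frac12\|w\|^2+C\sum_i(1-Y_i\langle w,\phi(X_i)\rangle)_+$, where $\phi$ is its feature map. A record of margin greater than one contributes zero in a neighborhood of the minimizer. By convexity, deleting or inserting such records leaves the minimizer unchanged. A given attainable list is therefore published exactly when its records occur at their indices and every other record has margin greater than one under the weight trained on the list. This constrains each remaining record separately, so the posterior is a product.

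**Part (b).** We first prove a one-dimensional claim. Consider two sequences of $N\ge1$ standard normals, conditioned on sums that differ by $\delta_N$. They can be coupled with at most $1+|\delta_N|+4\log N$ expected mismatches.

Generate the sequences one term at a time. Suppose $j\ge2$ terms remain and the remaining sums differ by $\delta_j$. The next terms are normal with variance $s^2=1-1/j$, and their means differ by $\mu=\delta_j/j$. Couple them maximally, and on a mismatch reflect them about the midpoint of the means. The mismatch probability is at most $|\mu|/(s\sqrt{2\pi})\le|\mu|$.

The difference $\zeta$ of the two terms has mean $\mu$. Its second moment is $4\mathbb E[G|G|]$, where $G\sim N(|\mu|/2,s^2)$. For standard normal $Z$, the function $a\mapsto\mathbb E[(a+sZ)|a+sZ|]$ vanishes at zero and has derivative at most $2(a+1)$ for $a\ge0$. Hence $\mathbb E\zeta^2\le\mu^2+4|\mu|$.

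Since $\delta_{j-1}=\delta_j-\zeta$, the numbers $v_j=(\mathbb E\delta_j^2)^{1/2}$ satisfy

$$
v_{j-1}^2\le(1-1/j)^2v_j^2+4v_j/j\le\big((1-1/j)v_j+4/j\big)^2.
$$

Thus $(v_{j-1}-4)/(j-1)\le(v_j-4)/j$, and so $v_j\le4+j|\delta_N|/N$. The expected number of mismatches is at most $1+\sum_{j=2}^Nv_j/j$, which proves the claim.

Now condition on $f$ and $S^\circ=(x,y)$, and whiten class $y$. The other classes can be coupled identically. Under $\mathcal L(D\mid f)$, draw one record $x'$ of class $y$ first. In both datasets, the remaining records of this class are Gaussians conditioned on their sum, and the two sums differ by $x-x'$. Couple the components orthogonal to $x-x'$ identically, and apply the claim along $x-x'$. The expected cost is at most $2+\|x-x'\|+4\log n$.

Given $(f,y)$, the points $x$ and $x'$ are independent copies with covariance at most the identity. Hence $\mathbb E\|x-x'\|\le\sqrt{2d}$, and Eq. (7) completes the proof. ∎

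# C. Proofs for Section 4

Every test in $\mathcal G_\Lambda$ is $\Lambda$-Lipschitz. For two $\mathcal H$-valued releases, the triangle inequality and Eq. (6) therefore give

$$
\mathrm{CInf}^{\mathcal H,\Lambda}(U)\le\mathrm{CInf}^{\mathcal H,\Lambda}(U')+\frac{(K-1)\Lambda}{2}\,\mathbb E\|U-U'\|. \tag{8}
$$

## C.1. Proof of Lemma 4.1

Let $H_\sigma g(u)=\mathbb Eg(u+\sigma Z)$, where $Z$ is standard normal on the subspace. For $g=\psi(\langle h,\cdot\rangle)\in\mathcal G_\Lambda$,

$$
\|g-H_\sigma g\|_\infty\le\sigma\,\mathbb E|\langle h,Z\rangle|\le\sqrt{2/\pi}\,\Lambda\sigma.
$$

Since $\sigma_{j-1}^2=\sigma_j^2+3\sigma_j^2$, we have the telescoping identity

$$
g=(g-H_{\sigma_J}g)+H_{\sigma_0}g+\sum_{j=1}^JH_{\sigma_j}\big(g-H_{\sqrt3\sigma_j}g\big).
$$

The first term has supremum norm at most $2^{-J}$. Every other term has the form $H_{\sigma_j}g_j$ with $\|g_j\|_\infty\le\sqrt2\,2^{-j}$, because $\|g\|_\infty\le1$ and $\sqrt{6/\pi}<\sqrt2$. Finally,

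$$
\tfrac12|(Q-Q')H_{\sigma_j}g_j|\le\|g_j\|_\infty\,\mathrm{TV}(Q*N_j,Q'*N_j).
$$

Sum these bounds and take the supremum over $g$. ∎

## C.2. Proof of Theorem 4.2

The class $\mathcal G_\Lambda$ is translation invariant, so in parts (a) and (b) we may assume $\mathbb EU=0$.

**Part (a).** Finite-rank orthogonal projections of $U$ have spread at most $r$, and they can be chosen to converge to $U$ in mean. By Eq. (8), it suffices to treat finite-dimensional $U$.

Let $V_j=U+\sigma_jZ$ with independent standard normal $Z$. Convexity of relative entropy gives

$$
I(D;V_j\mid f)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(V_j\mid f,D)\,\|\,N_j\big)\le\frac{r^2}{2\sigma_j^2}.
$$

By Theorem 3.2, $\mathrm{CInf}(V_j)\le2^j\Lambda r\sqrt{K\ell/n}$. Apply Lemma 4.1 to each pair $\mathcal L_t(U),\mathcal L_{t_0}(U)$, and average with the weights $\pi_t$. With $x=\Lambda r\sqrt{2K\ell/n}$, we obtain

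$$
\mathrm{CInf}^{\mathcal H,\Lambda}(U)\le2^{-J}+\sqrt2\sum_{j=0}^J2^{-j}\,\mathrm{CInf}(V_j)\le2^{-J}+(J+1)x.
$$

If $0<x\le1$, take $J=\lceil\log_2(1/x)\rceil$. If $x=0$, let $J\to\infty$. If $x>1$, use $\mathrm{CInf}^{\mathcal H,\Lambda}\le1$.

**Part (b).** We use the following contraction inequality (Meir & Zhang, 2003, Lemma 5). Let $\varepsilon_i$ be independent fair signs, and suppose $|a_i(u)-a_i(u')|\le|b_i(u)-b_i(u')|$ for all $i,u,u'$. Then, for every function $c$,

$$
\mathbb E\sup_u\Big[c(u)+\sum_i\varepsilon_ia_i(u)\Big]\le\mathbb E\sup_u\Big[c(u)+\sum_i\varepsilon_ib_i(u)\Big].
$$

Enumerate the $K-1$ targets other than $t_0(o)$ measurably, and let $t=t(o)$ be one of them. Fix a measurable choice of tests $g_o=\psi_o(\langle h_o,\cdot\rangle)\in\mathcal G_\Lambda$, and put

$$
\xi_u(o,s)=\tfrac12g_o(u)\Big(\mathbf 1\{s=t\}-\frac{\pi_t}{\pi_{t_0}}\mathbf 1\{s=t_0\}\Big).
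$$

By separability, the supremum defining $\mathrm{TV}_{\mathcal H,\Lambda}$ may be restricted to a countable class. The term of $\mathrm{CInf}^{\mathcal H,\Lambda}$ belonging to $t$ is therefore the supremum of $\mathbb E\xi_U$ over such choices. It suffices to show $\mathbb E\xi_U\le\Lambda r/\sqrt n$.

With $F_u$ as in Lemma B.1 and any $\gamma>0$,

$$
\mathbb E\xi_U\le\gamma r^2+\mathbb E\sup_u\big[F_u(f,D)-\gamma\|u\|^2\big].
$$

Condition on $f$ and represent $D$ by independent records. Generate one challenge $\omega_i=(o_i,s_i)$ from each record. These challenges are independent. For fixed $u$ we have $\mathbb E[\xi_u\mid O_0]=0$, and hence $\sum_i\mathbb E\xi_u(\omega_i)=0$. Jensen's inequality, symmetrization and contraction give

$$
\begin{aligned}
\mathbb E\sup_u[F_u-\gamma\|u\|^2]
&\le\mathbb E\sup_u\Big[\frac2n\sum_i\varepsilon_i\xi_u(\omega_i)-\gamma\|u\|^2\Big]\\
&\le\mathbb E\sup_u\Big[\frac1n\sum_i\varepsilon_i\langle h_{o_i},u\rangle-\gamma\|u\|^2\Big]
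=\frac{\mathbb E\|\sum_i\varepsilon_ih_{o_i}\|^2}{4\gamma n^2}\le\frac{\Lambda^2}{4\gamma n}.
\end{aligned}
$$

Average over $f$ and take the infimum over $\gamma$.

**Part (c).** Since $\|\widehat\mu_D-\widehat\mu_{D'}\|\le2\kappa\,\mathsf d(D,D')/n$, we have $\mathrm{CInf}^{\mathcal H,\Lambda}(\widehat\mu_D)\le\Lambda\kappa\ell/n$. Apply Eq. (8) with $U'=\widehat\mu_D$. ∎

## C.3. Proof of Corollary 4.3

For part (a), Eq. (2) and $m\le n$ give $r\le2\kappa/\sqrt m$. Apply Theorem 4.2(a) and (b), together with Eq. (3).

For part (b), represent $\varphi(x)$ by its orthonormal coordinates $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, where $\alpha\in\mathbb N^d$. There are $\binom{q+d}{d}<m$ coordinates of degree at most $q$. For $\|x\|\le\rho$, the other coordinates have total squared norm

$$
e^{-\|x\|^2}\sum_{j>q}\frac{\|x\|^{2j}}{j!}\le\epsilon_q^2.
$$

By Carathéodory's theorem, a convex combination of $m$ training features matches $\widehat\mu_D$ in all low-degree coordinates. A global minimizer thus has $\eta\le2\epsilon_q$, and Theorem 4.2(c) applies.

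Lei et al. (2026) define $C_{\rm stab}=\|D\Phi_m\|_{\rm op}^2/\chi$. Here $\Phi_m$ maps the parameters to $U$, and the margin $\chi>0$ is at most the squared least singular value of $D\Phi_m$. For any $m$ atoms, some unit vector $a\in\mathbb R^m$ makes the low-degree coordinates of $\sum_ja_j\varphi(z_j)$ vanish. This sum is the derivative of $\Phi_m$ in the weight direction $a$, and its norm is at most $\sqrt m\,\epsilon_q$. Hence $\chi\le m\epsilon_q^2$, while $\|D\Phi_m\|_{\rm op}\ge\|\varphi(z_1)\|=1$. ∎

## C.4. Proof of Theorem 4.4

Part (a) is Theorem 3.2 with $\iota\le B\log2$.

For part (b), truncate every parameter toward zero to a multiple of $\delta=\epsilon/(2m\rho\sqrt d)$. Since $\|\varphi(z)-\varphi(z')\|\le\|z-z'\|$, the new mean element $\bar U$ satisfies

$$
\|U-\bar U\|\le m(\delta+\rho\sqrt d\,\delta)\le\epsilon.
$$

Each parameter takes at most $2\rho/\delta+1\le e^{b_\epsilon}$ values, so $I(D;\bar R\mid f)\le m(d+1)b_\epsilon$. Theorem 3.2 bounds both $\Delta(\bar R)$ and $\mathrm{CInf}(\bar R)$. Eq. (5) follows from Eq. (8) and $\mathrm{CInf}^{\mathcal H,\Lambda}(\bar U)\le\mathrm{CInf}(\bar R)$. ∎

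# D. Proofs for Section 5

## D.1. Proof of Theorem 5.1

Put $\epsilon=(320n)^{-2}$, and choose $L$ with $2me^{-L^2/8}=\epsilon$. Let $\mathcal X$ be the centered ball of radius $2mL$, and place sites $x_i=iLe_1$ for $1\le i\le2m$. Under $P$, the feature is uniform on the sites and the label is independent and uniform on $[0,1]$. Write $\tau=1/(2m)$, let $p_i$ be the empirical frequency of site $i$, and put $y_i=p_i-\tau$. Global minimizers exist by compactness.

**Step 1: A minimizer selects the most frequent sites.** Each atom is at distance less than $L/2$ from at most one site. Choose a set $\mathcal S$ of $m$ sites that contains all such sites, and put $w=\widehat\mu_D-U$. We have $|\widehat\mu_D(x_i)-p_i|\le\epsilon$ for all $i$, and $|U(x_i)|\le\epsilon$ for $i\notin\mathcal S$. Hence

$$
w(x_i)^2\ge p_i^2-4\epsilon p_i\qquad(i\notin\mathcal S).
$$

Let $b^*\le1$ be the sum of the $m$ smallest values $p_i^2$. The Gram matrix of the sites has norm at most $1+\epsilon$. Comparing $U$ with the reduced set that keeps the $m$ most frequent sites with weights $p_i$ gives

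$$
\sum_iw(x_i)^2\le(1+\epsilon)\|w\|^2\le(1+\epsilon)^2b^*\le b^*+3\epsilon.
$$

Combining the two displays,

$$
\sum_{i\in\mathcal S}w(x_i)^2+\sum_{i\notin\mathcal S}p_i^2\le b^*+7\epsilon.
$$

The second sum is at least $b^*$, both are multiples of $n^{-2}$, and $7\epsilon<n^{-2}$. They are therefore equal. So $\mathcal S$ is a set of $m$ most frequent sites, and $|w(x_i)|\le\sqrt{7\epsilon}$ on $\mathcal S$. It follows that $|U(x_i)-p_i\mathbf 1_{\mathcal S}(i)|\le4\sqrt\epsilon=1/(80n)$ for all $i$.

From now on $U$ denotes the published element. Allowing for the perturbation in the statement,

$$
|U(x_i)-p_i\mathbf 1_{\mathcal S}(i)|\le1/(40n)\le\tau/20. \tag{9}
$$

**Step 2: The release correlates with the frequencies.** Let $a_i$ be $U(x_i)$ clipped to $[0,\tau]$. As a function of $U$, the quantity $\lambda a_i$ belongs to $\mathcal G_\Lambda$, with $h=\lambda\varphi(x_i)$. So does its product with any number in $[-1,1]$.

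We claim that $\sum_{i\in\mathcal S}y_i\ge\|y\|_1/4$. The $y_i$ sum to zero, so their positive and negative parts each have mass $\|y\|_1/2$. If $y_i\ge0$ throughout $\mathcal S$, then $\mathcal S$ carries at least half of the positive mass. Otherwise all $y_i$ outside $\mathcal S$ are negative, and they carry at least half of the negative mass. The claim follows in both cases.

Since $y_i\min\{p_i,\tau\}\ge\tau y_i$, Eq. (9) gives

$$
\sum_iy_ia_i\ge\Big(\frac14-\frac1{20}\Big)\tau\|y\|_1=\frac\tau5\|y\|_1.
$$

The centered binomial variable $ny_i$ has variance $v\ge n/(4m)\ge1/4$ and fourth moment at most $v+3v^2\le7v^2$. Hölder's inequality yields $\mathbb E|ny_i|\ge\sqrt{v/7}$. Therefore $\mathbb E\|y\|_1\ge\sqrt{m/(7n)}$, and

$$
\mathbb E\sum_iy_ia_i\ge\frac\tau{14}\sqrt{\frac mn}. \tag{10}
$$

**Step 3: Membership inference.** For a challenge at site $i$, answer "member" with probability $(1+\lambda a_i)/2$. The improvement over the baseline $1/2$ is $\frac\lambda4\mathbb E\sum_iy_ia_i$. Eq. (10) proves part (a).

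**Step 4: The attribute game and the model.** Arrange the sites in $m$ ordered pairs $(j,+),(j,-)$, and put $Z_j=n(p_{j,+}-p_{j,-})$. Averaged over a uniformly random arrangement, $\sum_jZ_ja_{j,+}$ equals $\frac{nm}{2m-1}\sum_iy_ia_i$. The generator does not depend on the arrangement. By Eq. (10), we can fix one with

$$
\mathbb E\sum_jZ_ja_{j,+}\ge\frac\tau{28}\sqrt{mn}. \tag{11}
$$

Write the feature of record $i$ as $(j_i,s_i)$. The target is the sign $s_i$ of a random record, and the side information is $(j_i,Y_i)$.

Let $q=\lceil\ell_0/10^4\rceil$. Within each pair, sort the records by label and cut them into blocks of size $q$, leaving at most one shorter block. Draw an independent fair sign $\varepsilon_b$ for each block $b$. The model is the table

$$
f=(j_i,\ Y_i,\ s_i\varepsilon_{b(i)})_{i\le n},
$$

where $b(i)$ is the block of record $i$.

Given $f$, the block signs are still independent and fair. The label identifies the challenge record almost surely, so the baseline is $1/2$. Flipping the signs in that record's block couples the two conditional datasets. Hence $\ell\le q\le\ell_0$.

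**Step 5: The attribute attack.** Let $\mathrm{cl}$ denote clipping to $[-1,1]$, and let $M=50$. For a full block, put $\zeta_b=\sum_{i\in b}s_i/(M\sqrt q)$. Define $w_i=s_i\,\mathrm{cl}(\zeta_{b(i)})$ in full blocks and $w_i=0$ in short blocks. Since $\mathrm{cl}$ is odd, $w_i$ can be computed from $f$.

For challenge record $i$, guess $+$ with probability $(1+\lambda w_ia_{j_i,+})/2$. This attack is RKHS-compatible. Its improvement over the baseline is

$$
\frac{\lambda q}{2n}\,\mathbb E\sum_ja_{j,+}\sum_{b\in\mathcal B_j}\mathrm{cl}(\zeta_b), \tag{12}
$$

where $\mathcal B_j$ is the set of full blocks in pair $j$.

Write $\mathrm{cl}(x)=x-e(x)$. The function $e$ is odd and satisfies $|e(x)|\le x^2/4$. Given the blocks, the variables $e(\zeta_b)$ are independent and centered, with second moment at most $3/(16M^4)$. Since $\mathbb E|\mathcal B_j|\le n/(mq)$,

$$
\mathbb E\Big|\sum_{b\in\mathcal B_j}e(\zeta_b)\Big|\le\frac1{2M^2}\sqrt{\frac n{mq}}.
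$$

Also, $M\sqrt q\sum_{b\in\mathcal B_j}\zeta_b$ differs from $Z_j$ by the sum of the signs in the short block. That sum has mean absolute value at most $\sqrt{q-1}$. Using $0\le a_{j,+}\le\tau$ and Eq. (11), the expectation in Eq. (12) is at least

$$
\frac{\tau\sqrt{mn}}{M\sqrt q}\Big(\frac1{28}-\sqrt{\frac{m(q-1)}n}-\frac1{2M}\Big)\ge\frac{\tau\sqrt{mn}}{70M\sqrt q}.
$$

The last step uses $q-1\le n/(10^4m)$. Thus Eq. (12) is at least $\lambda\sqrt q/(14000\sqrt{mn})$. Since $\sqrt q\ge\sqrt{\ell_0}/100$, part (b) follows. ∎

## D.2. Proof of Corollary 5.2

Global minimizers are competitive, so Theorem 5.1(b) gives the lower bound. For $\Lambda\le m$, the upper bound is Eq. (4) with $\ell$ replaced by $\ell_0$, where the argument of $\Psi$ is at least $1/n$. For $\Lambda>m$, use Eq. (5) with $\epsilon=1/(n(1+\Lambda))$. The statement on product posteriors combines Theorem 5.1(a) with Corollary 4.3(a). ∎

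## D.3. Proof of Proposition 5.3

Let $N=n^2$, and let $P$ be uniform on points $x_1,\dots,x_N\in(-1/4,1/4)$, with constant labels. For a frequency vector $p$, the optimal atom $z_p(x)$ maximizes $z\mapsto\sum_ip_ik(x_i,z)$. Every maximizer lies in the convex hull of the points, and the second derivative is negative on $[-1/4,1/4]$. Hence $z_p(x)$ is the unique solution in this interval of

$$
\sum_ip_i(x_i-z)k(x_i,z)=0.
$$

By the analytic implicit function theorem, $z_p$ is real analytic on $(-1/4,1/4)^N$, and $\nabla z_p(0)=p$. For $p\ne p'$, the function $z_p-z_{p'}$ is therefore not identically zero, so its zero set has measure zero.

There are finitely many frequency vectors. We can thus choose distinct support points for which $p\mapsto z_p(x)$ is injective. The adversary then recovers the training multiset from the atom and answers "member" exactly on it. It never errs on members, and it errs on a fresh sample with probability at most $n/N=1/n$. Its success probability is at least $1-1/(2n)$, against a baseline of $1/2$. ∎
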